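# Convergence Rates for Greedily Trained Cascade Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **Kwok and Yeung proved that a network grown one frozen hidden unit at a time, by maximizing a normalized correlation with the residual, converges to every $L^2$ target. The sharpest rates obtained since then concern a single hidden layer. We show that the same objective function converges much faster in a cascade of rectifying units, provided that every other unit is left untrained, with weights fixed in advance. The basic result is an oracle inequality, valid for every target and every input measure. With $n$ hidden units in dimension $d$, it gives error $O(n^{-2s/d})$ for targets of any smoothness $s$. This is the square of the known greedy rate, and the exponent is sharp when the objective is maximized approximately. When the target is a finite ReLU network of any depth, the error is $O(\exp(-cn^{1/(d+1)}))$. Variants of the algorithm improve on the entropy rate for variation classes, and cover sigmoidal hidden units and nonlinear output units.**

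Keywords— **Constructive algorithms, cascade-correlation, greedy approximation, convergence rate, input weight freezing.**

## I. Introduction

A constructive algorithm replaces the training of one large network by a sequence of small problems. Each problem produces one hidden unit, whose input weights are then frozen. The number of units needed for a given accuracy therefore measures both the size of the network and the number of problems to be solved. In the cascade-correlation architecture [1], a new unit also receives the outputs of all earlier units. We ask whether greedy training can profit from these connections.

### A. Convergence with Frozen Weights

Let $f$ be the target, $f_n$ the network with $n$ hidden units, and $e_n=f-f_n$. Kwok and Yeung [2] select the $n$th unit by maximizing

$$S_1(g)=\frac{\langle e_{n-1},g\rangle^2}{\|g\|^2},\tag{1}$$

and then refit the output weights exactly. Their Theorem 1 states that $\|e_n\|\to0$ for every $f\in L^2$ if the candidate units are bounded in norm and have dense span. For a finite sum of units they obtain $\|e_n\|=O(n^{-1/2})$. They leave convergence with a nonlinear output unit unproved.

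For arbitrary sets of candidates, the exponent $1/2$ cannot be improved [3], so further progress must use the structure of the network. For a single hidden layer this was done by Siegel and Xu [4] and Li and Siegel [5], using metric entropy. Their arguments require a fixed compact set of candidates, whereas in a cascade the set grows at every step.

### B. How Fast a Cascade Converges

We retain the objective (1), the addition of one unit at a time, and input weight freezing. We make one change: every other unit is a *reserve unit*, which does not depend on the target and is not trained. Reserve units are included in the count $n$. The resulting bounds on $\|e_n\|$ are as follows.

| Target | Best earlier greedy bound known to us | This paper |
|---|---|---|
| Smoothness $s$ | $n^{-s/d}$ | $n^{-2s/d}$ |
| Finite ReLU network | $n^{-1/2-3/(2d)}$ (target with one hidden layer) | $\exp(-cn^{1/(d+1)})$ (target of any depth) |
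| ReLU$^r$ variation class | $n^{-1/2-(2r+1)/(2d)}$ | $n^{-1/2-(2r+1)/d}$, up to a logarithmic factor |

The first two bounds are attained by one algorithm, which is told nothing about the regularity of $f$. The third needs a preliminary greedy phase. Exact output training is never required.

### C. Organization of this Paper

Section II states the oracle inequality, the rates and a lower bound. Section III compares them with earlier work. Section IV treats sigmoidal units and discusses costs, and Section V concludes. The Appendix contains the proofs and the extension to nonlinear output units.

## II. Convergence of the Cascade

After rescaling, a bounded input space lies in $X=[0,1]^d$. Let $\mu$ be any Borel probability measure on $X$. We write $\|\cdot\|$ for the norm of $L^2=L^2(\mu)$, $\|\cdot\|_\infty$ for the supremum norm on $X$, and $z_+=\max(z,0)$. The polynomials of total degree at most $k$ form the space $\mathcal P_k$. Unless stated otherwise, constants $c,C>0$ are independent of $n$ and $f$.

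Let $V_0$ be the space of affine functions, and let $V_n=V_0+\operatorname{span}\{g_1,\dots,g_n\}$, where $g_j$ is the $j$th hidden unit. The candidates at step $n$ are

$$\Gamma_n=\{\gamma(v):v\in V_{n-1}\}.$$

We assume that the transfer function $\gamma$ is continuous and *rectifying*: $z_+$ is a limit, uniformly on bounded sets, of functions $c_i\gamma(a_iz+b_i)$. Examples are ReLU, softplus, GELU and the piecewise linear sigmoid. Smooth sigmoids are treated in Section IV-A.

Fix $0<t\le1$ and set $f_0=0$. Step $n$ has two phases.

1. **Input training.** If $n$ is even, choose $g_n\in\Gamma_n$ with $S_1(g_n)\ge t\sup_{\Gamma_n}S_1$, where $S_1(g)=0$ if $\|g\|=0$. We call this a *trained step*. If $n$ is odd, let $g_n$ be the next reserve unit.
2. **Output training.** At a trained step, choose any $f_n\in V_n$ with $\|e_n\|\le\min_\beta\|e_{n-1}-\beta g_n\|$. At the other steps, require only $\|e_n\|\le\|e_{n-1}\|$.

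With $t=1$ and least-squares output training, a trained step is exactly the step analyzed in [2].

### A. An Oracle Inequality

For a space $V$ containing the constants, define the *envelope error* by

$$\begin{aligned}\mathcal E_m(f,V)^2=\inf\Big\{&\|(f-\max_i p_i)_+\|^2+\sum_{i=1}^m\|(p_i-f)_+\|^2\\ +&\|(\min_i q_i-f)_+\|^2+\sum_{i=1}^m\|(f-q_i)_+\|^2\Big\},\end{aligned}\tag{2}$$

where the infimum is over $p_1,\dots,p_m,q_1,\dots,q_m\in V$. It is small when $f$ is nearly the maximum of $m$ functions from $V$ that lie below it, and nearly the minimum of $m$ that lie above it. It is nonincreasing in $m$, since extra $p_i$ and $q_i$ can be taken to be constants tending to $-\infty$ and $+\infty$.

**Theorem 1:** Let $f\in L^2$, $m\ge1$ and $0\le j<n$. If $\nu$ of the steps $j+1,\dots,n$ are trained, then

$$\|e_n\|^2\le\mathcal E_m(f,V_j)^2+\exp\Big(-\frac{t\nu}{2m}\Big)\|e_j\|^2.\tag{3}$$

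(Proofs are in Appendix A.)

The cascade enters through the identity

$$f_n+(p-f_n)_+=\max(f_n,p).$$

Because $f_n\in V_n$, one new unit can replace the whole network by $p$ wherever $p$ is larger. The envelopes in (2) have about $m\dim V_j$ parameters, yet the excess error in (3) is halved every $O(m)$ steps.

### B. Derivation of the Rates

The reserve units can be any bounded functions with the following property. For every $n$ and every polynomial $p$ of degree at most $n^{1/d}/16$,

$$\min_{v\in V_n}\|p-v\|_\infty\le e^{-n^3}\|p\|_\infty.\tag{4}$$

**Proposition 1:** Condition (4) holds if the reserve units are the monomials in order of degree. It can also be met by ordinary units $\gamma(a\cdot x+b)$, with weights fixed in advance, whenever $\gamma$ is real analytic and not a polynomial.

Thus the whole network may consist of softplus units, for example. From now on we assume (4). Since $\mathcal E_1(f,V)^2=2\operatorname{dist}(f,V)^2$, Theorem 1 gives $\|e_n\|\to0$ for every $f\in L^2$.

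Taking $m$ larger gives much more, because the same reserve units can supply a different polynomial in each of $m$ regions. For a parallelepiped $Q$, let $2Q$ be its dilate by a factor of two about its center.

**Proposition 2:** Let $k\ge1$ and $\epsilon\ge0$. Let the parallelepipeds $Q_1,\dots,Q_m$ cover $X$, and let $\pi_i\in\mathcal P_k$ satisfy $|\pi_i|\le M$ on $Q_i$. Put $\epsilon'=2\epsilon+dM25^{-k}$. Then

$$\mathcal E_m(f,\mathcal P_{8k})^2\le6\sum_{i=1}^m\int_{2Q_i}(|f-\pi_i|-\epsilon)_+^2\,d\mu+4\epsilon'^2+2m\|(|f|-4^kM)_+\|^2.\tag{5}$$

Suppose in addition that $|f|\le M$ on $X$ and $|f-\pi_i|\le\epsilon$ on $2Q_i\cap X$. Then there are $p_i,q_i\in\mathcal P_{8k}$ such that, on $X$,

$$f-\epsilon'\le\max_ip_i\le f\le\min_iq_i\le f+\epsilon'.\tag{6}$$

Let $C^s$ and $H^s$ denote the Hölder and Sobolev spaces on $X$. Our main rates are the following.

**Theorem 2:** Every run of the algorithm satisfies these bounds.

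(a) For every $s>0$, every $f\in C^s$ and every $\mu$,
$$\|e_n\|\le C\|f\|_{C^s}\,n^{-2s/d},$$
where $C$ depends only on $d$, $s$ and $t$.

(b) If $\mu$ has a bounded density, the same holds with $H^s$ in place of $C^s$. The constant then also depends on the bound for the density.

(c) Let $f$ be continuous, and polynomial on each of $J$ simplices whose union is $X$. Then for every $\mu$,
$$\|e_n\|\le C_f\exp\big(-c(n/J)^{1/(d+1)}\big),$$
where $c$ depends only on $d$ and $t$, and $C_f$ may also depend on $f$.

Part (c) applies to every finite ReLU network, whatever its depth. The exponent in part (a) cannot be raised for the runs that the theorem covers.

**Proposition 3:** Let $\gamma(z)=z_+$ and $t<1$, and let the reserve units be any functions fixed in advance. For every $n\ge2$ there are a measure $\mu$, a target with $\|f\|_{C^s}\le1$ and a run of the algorithm such that

$$\|e_n\|\ge c\,(n^2\ln n)^{-s/d}.$$

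### C. Targets in a Variation Class

For an integer $r\ge0$, let

$$\mathcal D_r=\{\pm(a\cdot x+b)_+^r:\ |a|=1,\ |b|\le\sqrt d\},$$

where $z_+^0$ is the step function. The closed convex hull of $\mathcal D_r$ is the usual benchmark for greedy algorithms.

For this class we first select $n$ units from $\mathcal D_r$. In [2], the cascade-correlation objective is derived by working modulo constants. Here we work modulo local polynomials, since the cascade will supply these afterwards.

Put $k=\lfloor\lfloor n/2\rfloor^{1/d}/128\rfloor$. Divide $X$ into $\ell^d$ equal cubes $Q_i$, where $\ell=\lfloor(\kappa n/\ln n)^{1/d}\rfloor$ and $\kappa>0$ is a sufficiently small constant depending on $d,r,t$. The seminorm

$$\|g\|_*^2=\sum_i\min_{\pi\in\mathcal P_k}\int_{2Q_i}(g-\pi)^2\,d\mu$$

comes from a semi inner product $\langle\cdot,\cdot\rangle_*$. Starting from $u_0=0$, run the relaxed greedy iteration [6], [7], [8]:

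$$h_i\in\arg\max_{g\in\mathcal D_r}\langle f-u_{i-1},g\rangle_*,\qquad u_i=\frac{h_1+\dots+h_i}{i}.\tag{7}$$

The objective in (7) is the ordinary correlation of $g$ with a sum of local residuals, which can be computed before the maximization.

**Proposition 4:** Let $\mu$ have a density bounded above and away from zero on $X$, and let $f$ lie in the closed convex hull of $\mathcal D_r$. Add $h_1,\dots,h_n$ to $V_0$ and run $n$ steps of the algorithm. For large $n$, the resulting network of $2n$ hidden units satisfies

$$\|e_n\|\le C\,n^{-\frac12-\frac{2r+1}{d}}(\ln n)^{\frac{2r+1}{2d}}.$$

## III. Related Work on Convergence Rates

The rate $n^{-1/2}$ on the convex hull of the candidates goes back to Jones [6] and Barron [7]. DeVore and Temlyakov [8] proved it with exact output training, and Barron *et al.* [9] extended it to an inequality for all targets. Drago and Ridella [10] obtained the same order for cascade-correlation. These bounds gain nothing from connections between hidden units.

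The closest improvements of the theorem in [2] are [4] and [5]. They bound the error by the entropy numbers of the convex hull of the candidates. For $\mathcal D_r$ this gives $n^{-1/2-(2r+1)/(2d)}$. Combined with the Sobolev embedding in [11], it gives $n^{-s/d}$ for $s\le(d+2r+1)/2$. More recent work extends the entropy method to $L^p$ and Sobolev norms [12], [13], again for a fixed set of candidates.

For $d\ge3$, no analysis of a single hidden layer of ridge units could give Theorem 2(b). Maiorov [14] showed that sums of $n$ arbitrary ridge functions have worst-case $L^2$ error of order $n^{-s/(d-1)}$ on the unit ball of $H^s$.

Deep networks attaining the exponent $2s/d$ are known to exist, by the constructions of Yarotsky [15] and Lu *et al.* [16]. Those constructions encode the target in a network designed as a whole. Theorem 2 reaches this exponent by maximizing (1) one unit at a time. Greedy training of deep residual networks has been analyzed by boosting arguments [17], but under an assumed weak learning condition. Here the gain at each step is proved.

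Several ingredients come from earlier work. Littmann and Ritter [18] feed the current output to the next module. Hanin and Sellke [19] build ReLU networks from successive maxima and minima, in the spirit of the lattice proof of the Stone–Weierstrass theorem. Proposition 1 is Mhaskar's finite difference construction [20]. The graded cover used for Theorem 2(c) follows the geometric meshes of $hp$ finite element methods. We know of no earlier form of the inequality (3) or of the greedy rates derived from it.

## IV. Some Practical Concerns

### A. Sigmoidal Hidden Units

The logistic function is not rectifying. Its steep limits are indicators, so one unit can correct only one level of the residual. A mild cap on the output weights keeps the number of levels under control.

Let all hidden units be logistic, with reserve units as in Proposition 1. This also covers $\tanh$ networks, which differ only by affine changes. Restrict the output to

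$$f_n=\sum_{j\le n}\beta_jg_j,\qquad|\beta_j|\le B_j=e^{\sqrt j},$$

and replace (1) by

$$\bar S_1(g)=\max_{|\beta|\le B_n}\big(2\beta\langle e_{n-1},g\rangle-\beta^2\|g\|^2\big).\tag{8}$$

This equals $S_1(g)$ unless the cap is active. At a trained step, output training must reduce the squared error by at least $\bar S_1(g_n)$. Setting $\beta_n$ to the maximizer in (8) already does so.

**Proposition 5:** For this algorithm and every $\mu$, we have $\|e_n\|\le Cn^{-2s/d}$ whenever $\|f\|_{C^s}\le1$. If $|f|\le1$ and $f$ is as in Theorem 2(c), then $\|e_n\|\le C_f\exp(-c(n/J)^{1/(d+2)})$.

### B. Costs and Limitations

For a network of given size and $N$ training patterns, the sample version of each objective above is evaluated in $O(N)$ time. As in [2], the theorems concern the exact inner products, and they assume that a nonconvex maximization can be carried out.

Our rates count hidden units. A cascade of $n$ units has $W=O(n^2)$ weights, so Theorem 2(a) has the classical order $W^{-s/d}$ in the number of weights. The gain in parts (a) and (b), and in Proposition 4, is in units and greedy steps. Part (c) is faster than every power of $W$ as well.

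The proofs use very small reserve weights and very large cascade weights, and we make no claim about numerical conditioning.

## V. Conclusion

In a cascade with reserve units, the convergence theorem of Kwok and Yeung strengthens to the oracle inequality (3). The reserve units and the trained units each contribute a factor $n^{-s/d}$ for smooth targets, and the cascade connections multiply these factors. Finite ReLU networks are approximated faster than any power of $n$.

Two questions remain open. We do not know whether the trained units can take over the role of the reserve units. We also do not know whether exact maximization, $t=1$, can escape the lower bound of Proposition 3.

## APPENDIX

### A. Proofs

We use the following standard facts about polynomials [21], [22], [23]. The $L^2$ norms in this list are with respect to Lebesgue measure.

- **(P1)** On a cube $Q$ of side $\rho$, and for $k\ge s$, some $\pi\in\mathcal P_k$ satisfies $\|f-\pi\|_{L^\infty(Q)}\le C(\rho/k)^s|f|_{C^s(Q)}$. The same holds with $L^2(Q)$ and the Sobolev–Slobodeckij seminorm $|f|_{H^s(Q)}$.
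- **(P2)** On a box $Q$, every $\pi\in\mathcal P_k$ satisfies $\|\pi\|_{L^\infty(Q)}\le(k+1)^d|Q|^{-1/2}\|\pi\|_{L^2(Q)}$.
- **(P3)** If $\pi\in\mathcal P_k$ and $|\pi|\le M$ on $[-1,1]^d$, then $|\pi(y)|\le M(2|y|_\infty)^k$ for $|y|_\infty\ge1$. This is Chebyshev's growth bound on the line through $0$ and $y$.
- **(P4)** On an interval of length $\rho$, and for $k>r$, the function $(z-b)_+^r$ is within $C(\rho/k)^{r+1/2}$ in $L^2$ of a polynomial of degree $k$. This is Jackson's theorem, since its $L^2$ modulus of smoothness of order $r+1$ is $O(h^{r+1/2})$.

**Proof of Theorem 1.** Consider a trained step after step $j$. Write $F$ for the current network, $e=f-F$, and $S$ for the supremum of $S_1$ over the current candidates. Minimizing over $\beta$, as in [2, Proposition 1], gives

$$S_1(g)=\|e\|^2-\min_\beta\|e-\beta g\|^2.$$

For $p\in V_j$, the function $p-F$ is a bounded admissible net input. Since $\gamma$ is rectifying, $(p-F)_+$ is a uniform limit of multiples of candidates. Hence

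$$S\ge\int\Delta(p)\,d\mu,\qquad\text{where }\Delta(p)=(f-F)^2-(f-\max(F,p))^2.\tag{9}$$

At every point we have

$$\Delta(p)\ge-(p-f)_+^2\qquad\text{and}\qquad\Delta(p)\ge e_+^2-(f-p)^2.\tag{10}$$

To see this, first suppose $p\le F$. Then $\Delta(p)=0$ and $f-p\ge e$, so both inequalities hold. If $p>F$, then $\Delta(p)=e^2-(f-p)^2$. This gives the second inequality, and also the first when $p>f$. In the remaining case $F<p\le f$, we have $\Delta(p)\ge0$.

Now take $p_1,\dots,p_m\in V_j$. At each point, apply the second inequality in (10) to one index attaining $\max_ip_i$, and the first to all other indices. Since $(f-p)^2=(f-p)_+^2+(p-f)_+^2$, we obtain

$$\sum_i\Delta(p_i)\ge e_+^2-(f-\max_ip_i)_+^2-\sum_i(p_i-f)_+^2.$$

By (9), the integral of the right side is at most $mS$. The same argument with $\min(F,q_i)=F-(F-q_i)_+$ handles the negative part of $e$. Adding the two bounds and taking the infimum gives

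$$2mS\ge\|e\|^2-\mathcal E^2,\qquad\mathcal E=\mathcal E_m(f,V_j).\tag{11}$$

The step reduces the squared error by at least $tS$. The new residual $e'$ therefore satisfies

$$\|e'\|^2-\mathcal E^2\le\Big(1-\frac t{2m}\Big)(\|e\|^2-\mathcal E^2).$$

The other steps do not increase the error, and iteration gives (3). □

The proof also applies when $V_0$ contains additional bounded functions, as in Proposition 4.

**Proof of Proposition 1.** For $k\ge1$ we have $\dim\mathcal P_k\le(2k)^d$. With monomial units, $\mathcal P_k\subset V_n$ as soon as $n\ge2(2k)^d$, and (4) follows.

If $\gamma$ is analytic and not a polynomial, choose $b$ at which none of its derivatives vanishes. For $k=2,4,8,\dots$, install the block of units $\gamma(b+\delta_k\alpha\cdot x)$, indexed by the multi-indices $|\alpha|\le k$. As $\delta\to0$,

$$\delta^{-|\alpha|}\sum_{\alpha'\le\alpha}(-1)^{|\alpha-\alpha'|}\binom{\alpha}{\alpha'}\gamma(b+\delta\alpha'\cdot x)\longrightarrow\gamma^{(|\alpha|)}(b)\,x^\alpha$$

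uniformly on $X$. We can therefore choose $\delta_k$ so that the block approximates all of $\mathcal P_k$ with relative error at most $e^{-n^3}$ for every $n\le4(4k)^d$.

The block is complete by step $4(2k)^d$. In the range $4(2k)^d\le n<4(4k)^d$ we have $n^{1/d}/16<k$, so (4) holds. For $n<4^{d+1}$, condition (4) concerns only constants. □

**Proof of Proposition 2.** Let $y$ be affine coordinates in which $Q_i=[-1,1]^d$, and put

$$b_i=\sum_{l=1}^d(2y_l/3)^{8k},\qquad p_i=\pi_i-\epsilon-Mb_i,\qquad q_i=\pi_i+\epsilon+Mb_i.\tag{12}$$

Write $w_i=(|f-\pi_i|-\epsilon)_+$. We estimate $p_i$ on three regions.

- On $Q_i$ we have $b_i\le d\,25^{-k}$, because $(3/2)^8>25$. Hence $(f-p_i)_+\le w_i+\epsilon'$.
- On $2Q_i$ we have $(p_i-f)_+\le w_i$, because $b_i\ge0$.
- Outside $2Q_i$, put $\varrho=|y|_\infty>2$. Then $(2\varrho/3)^8\ge4\varrho$. By (P3), $p_i\le M(2\varrho)^k-M(4\varrho)^k\le-4^kM$. Hence $(p_i-f)_+\le(|f|-4^kM)_+$.

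Since the $Q_i$ cover $X$, the first line of (2) is at most

$$3\sum_i\int_{2Q_i}w_i^2\,d\mu+2\epsilon'^2+m\|(|f|-4^kM)_+\|^2.$$

The second line has the same bound, which proves (5). Under the additional assumptions, $w_i$ vanishes on $2Q_i\cap X$ and $(|f|-4^kM)_+$ vanishes on $X$. The three estimates then give (6). □

**Conventions for the upper bounds.** In the proofs of Theorem 2 and Propositions 4 and 5, put

$$j=\lfloor n/2\rfloor,\qquad k=\lfloor j^{1/d}/128\rfloor.$$

Since $\|e_n\|\le\|f\|$, we may assume that $n$ is large. Then $k\ge cn^{1/d}$, and at least $n/5$ of the steps $j+1,\dots,n$ are trained.

If $R\ge1$ bounds the coordinates $y$ on $X$, the polynomials (12) have supremum norm at most $\epsilon+(d+1)M(2R)^{8k}$. In each application below, $m\le Cn$ and $\epsilon,M,R\le Ce^n$, where $C$ may depend on $f$ in the piecewise polynomial case. These norms are thus at most $e^{Cn^2}$.

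By (4), each of these polynomials is within $e^{-n}$ of an element of $V_j$. Replacing $\mathcal P_{8k}$ by $V_j$ therefore adds at most $\sqrt{2m+2}\,e^{-n}$ to our bound on $\mathcal E_m$. After a shift by $e^{-n}$, (6) also holds in $V_j$, with $\epsilon'+2e^{-n}$ in place of $\epsilon'$.

**Proof of Theorem 2.** For (a) and (b), normalize $f$ to have norm one in $C^s$ or $H^s$, and extend it to $\mathbb R^d$ with comparable norm. Put $a=s/d$. We first show that

$$\mathcal E_m(f,V_j)\le Am^{-a}\quad(1\le m\le n),\qquad A=Cn^{-a}.\tag{13}$$

Divide $X$ into $\lfloor m^{1/d}\rfloor^d$ equal cubes $Q_i$, of side $\rho\le2m^{-1/d}$.

In case (a), apply (P1) on each $2Q_i$. The additional assumptions of Proposition 2 hold with $\epsilon=C(\rho/k)^s$ and $M=C$. As $25^{-k}$ decays faster than every power of $n$, we get (13). We also get (6) in $V_j$ with accuracy $Am^{-a}$.

In case (b), take $\epsilon=0$ and let $\pi_i$ be the projection of $f$ onto $\mathcal P_k$ in $L^2(2Q_i,dx)$. The cubes $2Q_i$ have bounded overlap, so (P1) bounds the sum in (5) by $C(\rho/k)^{2s}$. By (P2) we may take $M=Cn^{3/2}$. The Sobolev embedding bounds $f$ in $L^\theta$ for some $\theta>2$, so

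$$\|(|f|-4^kM)_+\|^2\le C\,4^{-k(\theta-2)}.$$

The last two terms of (5) are negligible, and (13) follows.

We now apply Theorem 1 in stages, with $m=2^l$ in stage $l$. The envelope errors can only decrease as the network grows. We claim that after stage $l$ the squared error is at most $2A^22^{-2al}$.

The first stage uses the least $l$ with $2^l\ge\sqrt n$, and lasts $\lfloor n/10\rfloor$ trained steps. The last term of (3) is then at most $Ce^{-c\sqrt n}$, so the claim holds for large $n$.

Each later stage lasts $\lceil2^{l+1}(2a+1)/t\rceil$ trained steps. By (3) and induction, it ends with squared error at most

$$A^22^{-2al}+2^{-2a-1}\cdot2A^22^{-2a(l-1)}=2A^22^{-2al}.$$

The stage lengths grow geometrically, so a stage with $2^l\ge cn$ is completed by step $n$. Thus $\|e_n\|\le CAn^{-a}\le Cn^{-2a}$, which proves (a) and (b).

For (c), put $L=(n/J)^{1/(d+1)}$ and $\delta=e^{-L}$. For large $n$ we have $\delta\le1/(d+1)$. Let $T$ be one of the simplices, with polynomial $\pi_T$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$. Put $\xi_l=\lambda_l+\delta$.

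The set $T'=\{\xi_0,\dots,\xi_d\ge0\}$ is the dilate of $T$ by $1+(d+1)\delta$ about its centroid. The function $f-\pi_T$ is Lipschitz on $X$ and vanishes on $T$. Hence $|f-\pi_T|\le C_f\delta$ on $T'\cap X$.

Let $\eta=1/(4(d+1))$, and cover $[\delta,2]$ by $O(L)$ consecutive intervals of the form $[z,(1+\eta)z]$. Given $x\in T$, choose $l_0$ with $\lambda_{l_0}(x)\ge1/(d+1)$. Let $Q$ be the parallelepiped on which each $\xi_l$, $l\ne l_0$, ranges over the interval containing $\xi_l(x)$.

On $2Q$ these $d$ coordinates are positive and at most $(1+3\eta/2)\xi_l(x)$. The sum of all $d+1$ coordinates is constant and at most $2$. Therefore $\xi_{l_0}\ge1/(d+1)-3\eta>0$ on $2Q$, and so $2Q\subset T'$.

In this way $X$ is covered by $m\le CJL^d$ parallelepipeds, whose coordinates $y$ are bounded on $X$ by $C_f/\delta$. Apply Proposition 2 with $\epsilon=C_f\delta$ and $M=C_f$. Since $L=o(k)$, it gives $\mathcal E_m(f,V_j)\le C_fe^{-L}$. Finally, $n/m\ge cL$, so (3) proves (c). □

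**Proof of Proposition 3.** Let $\mu$ be uniform on a regular grid of $N=\ell^d$ points. We regard functions as vectors in $\mathbb R^N$.

There is an affine function $z$ that takes the values $0,\dots,N-1$ on the grid. The indicator of the point $z=i$ is

$$(z-i+1)_+-2(z-i)_++(z-i-1)_+,$$

and each of these three units has norm at most $N$. Every residual $e$ satisfies $|e(x)|\ge\|e\|$ at some grid point. Hence at every step

$$\sup\sqrt{S_1}\ge\frac{\|e\|}{4N^2}.\tag{14}$$

Each space $V$ that occurs has dimension at most $D=n+d+1$. By Sauer's lemma there are at most $(N+1)^D$ sets $\{v>0\}$ with $v\in V$. The candidates $v_+$ thus lie in at most $(N+1)^D$ subspaces of dimension at most $D$.

Put $\eta=(1-\sqrt t)/(4N^2)$. For each $V$, fix an $\eta$-net of the normalized candidates that consists of at most $(3(N+1)/\eta)^D$ of them. At every trained step, select the best member of this net. This lowers $\sqrt{S_1}$ by at most $\eta\|e\|$, so the selection is admissible by (14).

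Over all targets, these runs produce at most $\exp(Cn^2\ln N)$ spaces $V_n$. Fix one of them, and let $\sigma$ be a vector of independent random signs, so that $\|\sigma\|=1$. The unit sphere of $V_n$ has a $1/2$-net of size at most $5^D$. Hoeffding's inequality, applied on this net, gives

$$\Pr\{\operatorname{dist}(\sigma,V_n)^2\le1/2\}\le5^De^{-N/16}.$$

Choose $N$ of order $C'n^2\ln n$ with $C'$ large. By the union bound, some $\sigma$ has squared distance greater than $1/2$ from all the spaces.

Disjoint smooth bumps give a function with $\|f\|_{C^s}\le1$ that equals $cN^{-s/d}\sigma$ on the grid. For this target, $\|e_n\|\ge cN^{-s/d}/\sqrt2$. □

**Proof of Proposition 4.** Let $\rho=1/\ell$ and $g\in\mathcal D_r$. The function $g$ is a polynomial on $2Q_i$ unless its hyperplane meets $2Q_i$, which happens for at most $C\rho^{1-d}$ indices.

On each such cube, apply (P4) in the direction normal to the hyperplane. The cross sections have area at most $C\rho^{d-1}$. Summing over the cubes gives

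$$\|g\|_*\le G:=C(\rho/k)^{r+1/2}\le C\Big(\frac{\ln n}{n^2}\Big)^{\frac{2r+1}{2d}}.$$

By convexity, also $\|f\|_*\le G$.

Put $z_i=i(f-u_i)$, so that $z_i=z_{i-1}+(f-h_i)$. Since $f$ lies in the closed convex hull of $\mathcal D_r$, the choice (7) gives $\langle z_{i-1},f-h_i\rangle_*\le0$. Hence $\|z_i\|_*^2\le\|z_{i-1}\|_*^2+4G^2$, and

$$\|f-u_n\|_*\le2Gn^{-1/2}.$$

Apply Proposition 2 to $f-u_n$, with $\epsilon=0$, $m=\ell^d$, and the polynomials that attain $\|f-u_n\|_*$. We have $\|f-u_n\|_\infty\le C$. The density bounds and (P2), applied on the boxes $2Q_i\cap X$, allow $M=Ck^d$.

The envelope error for $V_j$ is unchanged when $u_n\in V_j$ is subtracted from the target. Hence

$$\mathcal E_m(f,V_j)\le CGn^{-1/2}.$$

The last term in (3) is at most $Cn^{-t/(10\kappa)}$, which is negligible when $\kappa$ is small. □

**Proof of Proposition 5.** For $y>0$, let $m(y)$ be the least $m$ for which (6) holds in $V_j$ with accuracy $y$. The constants $\pm1$ show that $m(y)=1$ for $y\ge2$.

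Consider a trained step $i$ with $j<i\le n$. Let $F=f_{i-1}$, $e=f-F$, $B=B_i$ and $S=\sup\bar S_1$. The caps give

$$\|F\|_\infty\le\sum_{l<i}e^{\sqrt l}\le2\sqrt i\,B.$$

Let $p$ be one of the $m(y)$ lower functions, and let $U=\{p-F>y\}$. The indicator of $U$ is the bounded pointwise limit of the candidates $\gamma(\lambda(p-F-y)-\sqrt\lambda)$ as $\lambda\to\infty$. Since $e>y$ on $U$, taking $\beta=\min(y,B)$ in (8) gives

$$S\ge y\min(y,B)\,\mu(U).$$

The $m(y)$ sets $U$ cover $\{e>2y\}$. Treating the upper functions in the same way, we obtain

$$\mu\{|e|>2y\}\le\frac{2m(y)S}{y\min(y,B)}.$$

Now $\|e\|^2=8\int_0^\infty y\,\mu\{|e|>2y\}\,dy$, and the integrand vanishes for $y>2\sqrt i\,B$. Also

$$\int_2^{2\sqrt iB}\frac{dy}{\min(y,B)}\le\ln B+2\sqrt i\le3\sqrt n.$$

For $0<\epsilon\le2$ it follows that

$$\|e\|^2\le4\epsilon^2+16S\Big(\int_\epsilon^2\frac{m(y)}y\,dy+3\sqrt n\Big).\tag{15}$$

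Suppose $\|f\|_{C^s}\le1$. The proof of Theorem 2(a) gives $m(y)\le1+(A/y)^{1/a}$ for $y\ge An^{-a}$. For $\sqrt n\le m\le n$, take $\epsilon=Am^{-a}$. Then (15) becomes

$$\|e\|^2\le4A^2m^{-2a}+CmS.$$

This is (11) with different constants. The stages in the proof of Theorem 2 use only this range of $m$, so they give the first assertion.

For the second assertion, use the cover from Theorem 2(c) with $L=(n/J)^{1/(d+2)}$. It gives $m(y)\le CJL^d$ for $y\ge\epsilon=C_fe^{-L}$. The bracket in (15) is at most $C(JL^{d+1}+\sqrt n)\le Cn/L$. After $n/5$ trained steps, the squared error is therefore at most $4\epsilon^2+e^{-cL}$. □

### B. Nonlinear Output Units

Let the output be $\psi(f_n)$, where $\psi$ is nondecreasing and Lipschitz, and put $e_n=f-\psi(f_n)$. Saturating functions such as the logistic function are allowed. The hidden units are as in Section II.

Kwok and Yeung linearize $\psi$, and observe that their convergence proof is then lost. We use the exact decrease in error instead:

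$$S_\psi(\beta,g)=\|e_{n-1}\|^2-\|f-\psi(f_{n-1}+\beta g)\|^2.$$

Its sample version also takes $O(N)$ time. At a trained step, choose $(\beta,g_n)$ attaining at least $t$ times the supremum. Afterwards, and at the other steps, allow any output training that does not increase the error. We make no claim about the linearized objective of [2].

**Proposition 6:** For every $f\in L^2$ with values in the closure of the range of $\psi$, we have $\|e_n\|\to0$. If $f=\psi(h)$ with $h$ as in Theorem 2, then $\|e_n\|$ obeys the bound given there for $h$, multiplied by the Lipschitz constant of $\psi$.

**Proof.** By monotonicity,

$$\psi\big(F+(p-F)_+\big)=\max(\psi(F),\psi(p)),$$

and likewise for minima. Thus (9) and (10) hold with $\psi(F)$ and $\psi(p)$ in place of $F$ and $p$. Consequently (3) holds with $\psi(p_i)$ and $\psi(q_i)$ in the definition (2).

For $m=1$, the squared envelope error is $2\inf_{p\in V_j}\|f-\psi(p)\|^2$. The target is an $L^2$ limit of simple functions with values in the range of $\psi$, and each of these equals $\psi(u)$ for a simple function $u$. By (4), $\bigcup_jV_j$ is dense in $L^2$. Since $\psi$ is Lipschitz, the infimum tends to zero as $j\to\infty$. Taking $j=\lfloor n/2\rfloor$ in (3) proves convergence.

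If $f=\psi(h)$, the new envelope error is at most $\operatorname{Lip}(\psi)\,\mathcal E_m(h,V_j)$, and $\|e_0\|\le\operatorname{Lip}(\psi)\|h\|$. The proof of Theorem 2 now applies unchanged. □
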